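# A Short Proof of Monotone Service Rate Control for a Queue with Markov Modulated Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit service rate control for a single server queue with convex, non-decreasing holding costs, whose Poisson arrival rate is a non-decreasing function of a finite, irreducible phase process. Kumar, Lewis and Topaloglu proved that if the phase process is stochastically monotone, then some optimal service rate is non-decreasing in the phase, for both discounted and average costs. We give a short, self-contained proof based on one recursion for the marginal cost of a job. Its iterates increase with the horizon, and their limit defines a policy whose cost is determined by the uncontrolled phase process. The argument covers both criteria at once, with no fluid limit, vanishing discount argument or general existence theorem. Stability and polynomial growth of the holding cost are used only to show that the optimal average cost is finite.

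## 1 Introduction

This paper concerns the choice of service speed in a single server queue whose arrival rate is driven by a finite Markov chain, the *phase process*. The controller sees the queue length and the phase, and pays both for holding jobs and for serving quickly. Phases are numbered in order of increasing arrival rate.

It need not be optimal to serve faster in a higher phase, because a burst of arrivals may signal that a lull is about to begin. Kumar, Lewis and Topaloglu [11] give an example of this. Their main result [11, Theorem 3.4] rules it out when the phase process is stochastically monotone and the holding cost is convex and non-decreasing. For a suitable uniformization constant, the finite horizon marginal costs are then non-decreasing in the phase, and so is a discounted cost optimal policy. The same holds for an average cost optimal policy if the queue can be stabilized and the holding cost grows polynomially.

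The proof in [11] uses three inductions, one each for monotonicity of the value function, its convexity, and the dependence of its increments on the phase. The passage to an infinite horizon takes most of the work. It uses a convergence theorem of Feinberg and Lewis [4], a fluid limit with the theorems of Dai [2] and Dai and Meyn [3], and a check of eight conditions for the vanishing discount theory of Sennott [13].

Our main simplification is to replace that whole passage by a direct comparison. The marginal costs increase with the horizon, even without discounting, so they have a limit. The optimality equation at an empty queue involves no decision, so the value function can be rebuilt from the marginal costs and the phase process alone. This gives a lower bound on the cost of every policy, and the policy defined by the limiting marginal costs attains it. The only ergodic theorem needed is the one for a finite Markov chain. We also merge the three structural inductions into one, by writing the recursion as a sum of five terms, each monotone in both state variables.

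Monotone service rates for Poisson arrivals go back to Crabill [1], Lippman [12], and Stidham and Weber [14]. We take uniformization from [12]. From George and Harrison [5] we take the use of marginal costs and of the conjugate of the service cost. Our formula for the optimal average cost extends their equation at the empty state. The structural induction below is a rearrangement of the one in [11], and checking it term by term is in the spirit of Koole's event-based dynamic programming [10]. Monotonicity of marginal costs in the horizon is also familiar. Kanavetas, Koopmans and Spieksma [8, Proposition 3.2] prove it for a related M/M/1 model, where they obtain convergence of undiscounted value iteration from uniform geometric recurrence. For modulated arrivals, Xia, He and Alfa [15] study bang-bang service control, and Jiang et al. [7] study thresholds in the queue length for switching servers on and off. We know of no earlier proof of the theorem other than that in [11].

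Section 2 describes the model and the two criteria. Section 3 constructs the optimal policy and proves that it is monotone, and Section 4 concludes. The Appendix shows that the average cost is finite under the hypotheses of [11].

## 2 Model Formulation

The phase process lives on $\mathcal S=\{1,\dots,L\}$ and has an irreducible generator $Q$ with stationary distribution $p$. In phase $s$, jobs arrive at rate $\lambda_s$, where $0\le\lambda_1\le\dots\le\lambda_L$. The state is $(n,s)$, where $n\ge0$ is the number of jobs. Service is exponential at a rate $\mu$ chosen from $A=[0,\bar u]$, where $0<\bar u<\infty$, and $\mu=0$ when $n=0$.

Cost accrues at rate $h(n)+c(\mu)$. We assume that $h$ is convex and non-decreasing, that $c$ is continuous and non-negative, and that $h(0)=c(0)=0$. The assumptions of [11] imply these.

Fix $\bar\eta\ge\max_s(-Q_{ss})$ and put
$$
\nu=\lambda_L+\bar\eta+\bar u,\qquad \bar Q=\bar\eta I+Q .
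$$
The entries of $\bar Q$ are non-negative. We drive the system by a Poisson clock $N(t)$ of rate $\nu$, with ticks $\tau_1<\tau_2<\cdots$, and set $\tau_0=0$. At a tick, the state moves from $(n,s)$ to $(n+1,s)$, to $(n-1,s)$, or to $(n,s')$ with $s'\ne s$, with respective probabilities $\lambda_s/\nu$, $\mu/\nu$ and $Q_{ss'}/\nu$. Otherwise it does not move.

A policy $\pi$ chooses the rate at each $\tau_j$ from the observed past, possibly at random. It is *stationary* if the rate is a function of the current state. We write $f(t)$ for the cost rate at time $t$. A policy is *optimal* for a criterion if it minimizes that criterion from every initial state. Infinite costs are allowed, and $0\cdot\infty=0$.

### 2.1 The Discounted Cost Criterion

For $\alpha\ge0$, let
$$
v^\pi_{\alpha,k}(x)=\mathbb E^\pi_x\int_0^{\tau_k}e^{-\alpha t}f(t)\,dt,\qquad v_{\alpha,k}(x)=\inf_\pi v^\pi_{\alpha,k}(x).
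$$
For $\alpha>0$, the **discounted cost** of $\pi$ is $v^\pi_\alpha=\lim_k v^\pi_{\alpha,k}$. In particular, $v_\alpha^\pi\ge v_{\alpha,k}$ for every $k$.

Write $\Delta v(n,s)=v(n,s)-v(n-1,s)$ for $n\ge1$, and $\Delta v(0,s)=0$. Conditioning on the first tick gives the finite horizon optimality equations $v_{\alpha,k+1}=Tv_{\alpha,k}$, where $v_{\alpha,0}=0$ and
$$
\begin{aligned}
(\alpha+\nu)\,Tv(n,s)={}&h(n)+\min_{\mu\in A}\{c(\mu)-\mu\,\Delta v(n,s)\}+\lambda_s\,\Delta v(n+1,s)\\
&+\nu\,v(n,s)+\sum_{s'}Q_{ss'}\,v(n,s').
\end{aligned}
\tag{2.1}
$$
For stationary $\pi$, define $T_\pi$ by using the rate of $\pi$ in place of the minimum, so that $v^\pi_{\alpha,k}=T_\pi^k0$. Since $T_\pi v$ is a one-step cost plus a discounted expectation of $v$, the map $T_\pi$ preserves pointwise order.

### 2.2 The Long-Run Average Cost Criterion

The **average cost** of $\pi$ is $g^\pi(x)=\limsup_{t\to\infty}t^{-1}\mathbb E_x^\pi\int_0^tf(u)\,du$. It is related to the costs with $\alpha=0$ by
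$$
\begin{aligned}
g^\pi(x)&\ge\liminf_{k\to\infty}\ \nu\,v_{0,k}(x)/k&&\text{for every }\pi,\\
g^\pi(x)&\le\limsup_{k\to\infty}\ \nu\,v^\pi_{0,k}(x)/k&&\text{for stationary }\pi .
\end{aligned}
\tag{2.2}
$$
Indeed, the clock has intensity $\nu$, so $\int_0^tf(u)\,du$ has the same mean as $\nu^{-1}\sum_{j<N(t)}f(\tau_j)$. Conditionally on the whole clock, $\pi$ acts as a policy for the discrete time chain. The conditional mean of the latter expression is therefore at least $v_{0,N(t)}(x)$, and it equals $v^\pi_{0,N(t)}(x)$ if $\pi$ is stationary. Since $\mathbb EN(t)=\nu t$, any bound $ak+b$ on the $k$-step costs gives the bound $a\nu t+b$ at time $t$. This proves (2.2).

The average cost statement in [11] assumes that $h$ is bounded by a polynomial and that
$$
\bar u>\bar\lambda:=\sum_sp_s\lambda_s. \tag{2.3}
$$
We use these two assumptions only in the next proposition, which plays no part in proving optimality or monotonicity.

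**Proposition 2.1.** *If (2.3) holds and $h$ is bounded by a polynomial, then serving at rate $\bar u$ whenever $n\ge1$ has finite average cost from every state.*

The proof is in the Appendix.

## 3 Structure of Optimal Policies

Following [5], for $z\in\mathbb R$ let
$$
\phi(z)=\max_{\mu\in A}\{\mu z-c(\mu)\},
$$
and let $\psi(z)$ be the smallest maximizer. We also need
$$
\chi(z)=\bar uz-\phi(z)=\min_{\mu\in A}\{(\bar u-\mu)z+c(\mu)\}.
$$
Both $\phi$ and $\chi$ vanish at $0$. Both are continuous and non-decreasing, being envelopes of lines with slopes in $[0,\bar u]$. Adding the inequalities that express the optimality of $\psi(z)$ and $\psi(z')$ gives $(\psi(z')-\psi(z))(z'-z)\ge0$, so $\psi$ is non-decreasing too. We have $\psi(0)=0$, and we set $\psi(\infty)=\bar u$.

The *marginal costs* are $y_{\alpha,k}=\Delta v_{\alpha,k}$. Subtract (2.1) at $n-1$ from (2.1) at $n$, and use $\nu=\lambda_L+\bar\eta+\bar u$. This gives $\Delta(Tv)=F(\Delta v)$ for every real-valued $v$, where $Fy(0,s)=0$ and, for $n\ge1$,
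$$
\begin{aligned}
(\alpha+\nu)\,Fy(n,s)={}&\big[h(n)-h(n-1)\big]+\phi\big(y(n-1,s)\big)+\chi\big(y(n,s)\big)\\
&+\big[\lambda_s\,y(n+1,s)+(\lambda_L-\lambda_s)\,y(n,s)\big]+\sum_{s'}\bar Q_{ss'}\,y(n,s').
\end{aligned}
\tag{3.1}
$$
Thus $y_{\alpha,k}=F^k0$. By inspection, $F$ preserves pointwise order and $F0\ge0$. Hence
$$
0=y_{\alpha,0}\le y_{\alpha,1}\le y_{\alpha,2}\le\cdots,
$$
and the limit $y_{\alpha,\infty}$ exists in $[0,\infty]$ for every $\alpha\ge0$.

### 3.1 Optimality of the Limiting Policy

The next result does not require stochastic monotonicity.

**Proposition 3.1.** *The stationary policy $\mu_\alpha=\psi(y_{\alpha,\infty})$ is discounted cost optimal if $\alpha>0$, and average cost optimal if $\alpha=0$. The optimal average cost from every state is*
$$
g^*=\sum_sp_s\lambda_s\,y_{0,\infty}(1,s)\in[0,\infty].
$$

**Proof.** Fix $\alpha\ge0$ and write $v_k,y_k$ for $v_{\alpha,k},y_{\alpha,k}$. For $0\le k\le\infty$, put
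$$
w_k(n,s)=\sum_{m=1}^ny_k(m,s),\qquad r_k(s)=\frac{\lambda_s\,y_k(1,s)}{\alpha+\nu},\qquad M=\frac{\nu I+Q}{\alpha+\nu}.
$$
The matrix $M$ is non-negative and irreducible. When $\alpha=0$, it is stochastic with stationary distribution $p$, so $k^{-1}\sum_{j<k}M^jb\to p\cdot b$ in every coordinate, for each $b\in\mathbb R^L$. We regard vectors indexed by $\mathcal S$ as functions of $(n,s)$ that do not depend on $n$.

*A lower bound for all policies.* At $n=0$, equation (2.1) reads $v_{k+1}(0,\cdot)=r_k+Mv_k(0,\cdot)$. Since $v_k(n,s)=w_k(n,s)+v_k(0,s)$, it follows that
$$
v_k=w_k+\sum_{j=0}^{k-1}M^jr_{k-1-j}. \tag{3.2}
$$
Consequently, every policy $\pi$ satisfies
$$
v^\pi_\alpha\ge w_\infty+\sum_{j=0}^\infty M^jr_\infty\quad(\alpha>0),\qquad\qquad g^\pi\ge\nu\,p\cdot r_\infty\quad(\alpha=0). \tag{3.3}
$$
The first bound follows from (3.2) by monotone convergence. For the second, fix $i<\infty$. Then (3.2) gives $v_k\ge\sum_{j<k-i}M^jr_i$, so $g^\pi\ge\nu\,p\cdot r_i$ by (2.2). Now let $i\to\infty$.

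If $r_\infty$ has an infinite entry, then by irreducibility the bound in (3.3) is infinite at every state, and we are done. Assume from now on that $r_\infty$ is finite.

*The limit $y_\infty$ is finite.* Suppose $\lambda_L>0$, so that $y_\infty(1,L)<\infty$. At $y=y_k$, all terms in (3.1) are non-negative. So for $n\ge1$, finiteness of $y_\infty$ passes from $(n,L)$ to $(n+1,L)$, and from $(n,s)$ to $(n,s')$ whenever $Q_{ss'}>0$. These steps reach every state with $n\ge1$. If instead $\lambda_L=0$, there are no arrivals, and clearing the queue at full speed gives $y_k(n,s)\le v_k(n,s)\le n(h(n)+c(\bar u))/\bar u$.

*The bound is attained.* By continuity, $Fy_\infty=y_\infty$, that is, $\Delta(Tw_\infty)=\Delta w_\infty$. So $Tw_\infty-w_\infty$ does not depend on $n$. Evaluating it at $n=0$ gives
$$
Tw_\infty=w_\infty+r_\infty .
$$
The policy $\pi=\mu_\alpha$ attains the minimum in $Tw_\infty$. Hence (2.1) gives $T_\pi(w_\infty+b)=w_\infty+r_\infty+Mb$ for every $b\in\mathbb R^L$. Iterating, and using $w_\infty\ge0$, we obtain
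$$
v^\pi_{\alpha,k}=T_\pi^k0\le T_\pi^kw_\infty=w_\infty+\sum_{j=0}^{k-1}M^jr_\infty .
$$
If $\alpha>0$, let $k\to\infty$. If $\alpha=0$, multiply by $\nu/k$ and apply (2.2). In either case, $\pi$ attains the bound in (3.3). ∎

### 3.2 Monotone in the Queue Length and the Phase

**Definition 3.2.** A non-negative matrix is *monotone* if it maps non-decreasing vectors to non-decreasing vectors. The phase process is *stochastically monotone* if $e^{tQ}$ is monotone for every $t\ge0$. Equivalently, the rows of each $e^{tQ}$ increase in the usual stochastic order.

In the paragraph preceding their theorem, the authors of [11] choose $\bar\eta$ so that $\bar Q$ is monotone, and we do the same. That this is possible is due to Keilson and Kester [9]. We include the short proof.

**Proposition 3.3.** *If the phase process is stochastically monotone and $\bar\eta\ge2\max_s(-Q_{ss})$, then $\bar Q$ is monotone.*

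**Proof.** The matrix $\bar Q$ maps constants to constants, so it suffices to consider the indicator $z$ of a set $\{j,\dots,L\}$. For $s\ge2$, let $d=(\bar Qz)(s)-(\bar Qz)(s-1)$. If $s=j$, then $d\ge\bar\eta+Q_{jj}+Q_{j-1,j-1}\ge0$. If $s\ne j$, then $(e^{tQ}z)(s)-(e^{tQ}z)(s-1)$ is non-negative for $t\ge0$, vanishes at $t=0$, and has derivative $d$ there. So again $d\ge0$. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Let the phase process be stochastically monotone, and take any $\bar\eta$ for which $\bar Q$ is monotone.*

1. *For all $\alpha\ge0$ and $k\ge0$, the marginal cost $y_{\alpha,k}(n,s)$ is non-decreasing in $n$ and in $s$.*
2. *For $\alpha>0$, the policy $\mu_\alpha$ is discounted cost optimal and non-decreasing in $n$ and in $s$.*
3. *The policy $\mu_0$ is average cost optimal and non-decreasing in $n$ and in $s$. Its average cost is finite if (2.3) holds and $h$ is bounded by a polynomial.*

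**Proof.** Part 1 holds for $k=0$. Suppose that $y=y_{\alpha,k}$ is non-decreasing in both variables. Then, on $n\ge1$, so is each of the five terms in (3.1):

- the first, because $h$ is convex;
- the second and third, because $\phi$ and $\chi$ are non-decreasing;
- the fourth, because it mixes two non-decreasing functions $y(n,s)\le y(n+1,s)$ with total weight $\lambda_L$, and raising $s$ moves weight to the larger one;
- the fifth, because $\bar Q$ is non-negative and monotone.

Since also $y_{\alpha,k+1}\ge0$ and $y_{\alpha,k+1}(0,\cdot)=0$, part 1 follows by induction.

The limit $y_{\alpha,\infty}$ is then non-decreasing in both variables, and so is $\mu_\alpha=\psi(y_{\alpha,\infty})$. Proposition 3.1 gives optimality in parts 2 and 3, and Proposition 2.1 gives finiteness. ∎

## 4 Conclusions

Theorem 3.4 contains all three parts of [11, Theorem 3.4]. Its proof rests on two properties of the recursion (3.1). The recursion preserves pointwise order, which yields an optimal policy, and it preserves monotonicity in the state, which yields the structure of that policy.

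The proof also identifies an average cost optimal policy through the increasing limit of the undiscounted marginal costs, and expresses the optimal average cost through the marginal cost of the first job. These two facts need neither convexity of $h$ nor stochastic monotonicity. We have not treated finite buffers or a partially observed phase, two extensions raised in [11].

## References

[1] T. B. Crabill. Optimal control of a service facility with variable exponential service times and constant arrival rate. *Management Science* 18 (1972), 560–566.

[2] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability* 5 (1995), 49–77.

[3] J. G. Dai and S. P. Meyn. Stability and convergence of moments for multiclass queueing networks via fluid limit models. *IEEE Transactions on Automatic Control* 40 (1995), 1889–1904.

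[4] E. A. Feinberg and M. E. Lewis. Optimality inequalities for average cost Markov decision processes and the stochastic cash balance problem. *Mathematics of Operations Research* 32 (2007), 769–783.

[5] J. M. George and J. M. Harrison. Dynamic control of a queue with adjustable service rate. *Operations Research* 49 (2001), 720–731.

[6] D. Hurtado-Lange and I. Grosof. Markov modulated JSQ in heavy traffic via the Poisson equation. arXiv:2603.00387 (2026).

[7] Z. Jiang, B. Krishnamachari, S. Zhou and Z. Niu. Optimal sleeping mechanism for multiple servers with MMPP-based bursty traffic arrival. arXiv:1711.07912 (2017).

[8] O. Kanavetas, C. M. P. Koopmans and F. M. Spieksma. The value of temporary control for the M/M/1 queue. arXiv:2605.31573 (2026).

[9] J. Keilson and A. Kester. Monotone matrices and monotone Markov processes. *Stochastic Processes and their Applications* 5 (1977), 231–241.

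[10] G. Koole. Monotonicity in Markov reward and decision chains: theory and applications. *Foundations and Trends in Stochastic Systems* 1 (2006), 1–76.

[11] R. Kumar, M. E. Lewis and H. Topaloglu. Dynamic service rate control for a single server queue with Markov modulated arrivals. arXiv:1307.2601 (2013).

[12] S. A. Lippman. Applying a new device in the optimization of exponential queuing systems. *Operations Research* 23 (1975), 687–710.

[13] L. I. Sennott. Average cost semi-Markov decision processes and the control of queueing systems. *Probability in the Engineering and Informational Sciences* 3 (1989), 247–272.

[14] S. Stidham and R. R. Weber. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research* 37 (1989), 611–625.

[15] L. Xia, Q.-M. He and A. S. Alfa. Optimal control of state-dependent service rates in a MAP/M/1 queue. *IEEE Transactions on Automatic Control* 62, no. 10 (2017).

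## 5 Appendix

We prove Proposition 2.1 with a geometric test function, corrected by a solution of the Poisson equation for the phase process. This is a standard way to average out modulation. See [6] for a recent use of the Poisson equation in this role and for earlier references.

**Proof of Proposition 2.1.** Let $\pi$ be the policy in the statement, and take $\alpha=0$. Since $Q$ is irreducible, its range is the set of vectors orthogonal to $p$. So there is $b\in\mathbb R^L$ with $(Qb)_s=\bar\lambda-\lambda_s$ for all $s$. After adding a constant, we may assume $b\ge0$.

For $\theta>0$, put $V(n,s)=(1+\theta)^n(1+\theta b_s)$. For $n\ge1$, equation (2.1) gives
$$
\nu\,(T_\pi V-V)(n,s)=h(n)+c(\bar u)+\theta(1+\theta)^n\Big[\Big(\lambda_s-\frac{\bar u}{1+\theta}\Big)(1+\theta b_s)+\bar\lambda-\lambda_s\Big].
$$
As $\theta\downarrow0$, the bracket tends to $\bar\lambda-\bar u<0$. Fix $\theta>0$ for which it is negative for every $s$. Since $h$ is bounded by a polynomial, and only finitely many states have $n=0$, there is a constant $K$ with $T_\pi V\le V+K$ everywhere.

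At $\alpha=0$, the map $T_\pi$ commutes with adding constants. Hence $v^\pi_{0,k}\le T_\pi^kV\le V+kK$, and (2.2) gives $g^\pi\le\nu K<\infty$. ∎
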